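# On Sharp Consistency Thresholds for Compressive Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive spectral clustering replaces the $k$ leading eigenvectors of a graph Laplacian by $d$ random signals passed through a polynomial filter of order $p$. We determine how small $d$ and $p$ can be under the stochastic block model. For general block models with expected degrees at least of order $\log n$, we bound the number of misclustered vertices for every $d\ge1$. The bound improves that of Pydi and Dukkipati in sparsity, dimension and filter error. We then consider $k\to\infty$ equal blocks, at least polylogarithmic degrees, and any fixed signal-to-noise ratio $\theta>1$, where $\theta=1$ is the Kesten–Stigum threshold. Consistency has a sharp threshold at $d=2\log k/\log\theta$ signals: with an accurate filter, the misclustered proportion tends to zero above it and to one below it. The smallest sufficient filter order is $\log(n/kd)/\log\theta$, up to an additive $O(\log\log n)$.

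**Keywords:** spectral methods, graph filtering, stochastic block model, channel capacity

## 1. Introduction

Spectral clustering finds communities in a network by embedding its $n$ vertices with $k$ eigenvectors and running $k$-means. Under the stochastic block model (SBM), Rohe et al. (2011) proved consistency for dense graphs with growing $k$, and Lei and Rinaldo (2015) reached logarithmic degrees. Zhang (2024) found the exact error exponent for bounded $k$ and diverging signal-to-noise ratio.

When $k$ is large, the eigenvectors are expensive. One remedy is randomized power iteration (Boutsidis et al., 2015), analyzed under the SBM by Zhang et al. (2022) and by Zhang and Tang (2022). The latter obtain exact recovery and sharp transitions in the number of iterations, for diverging signal-to-noise ratio. These methods still carry at least $k$ vectors.

Graph filtering needs far fewer (Ramasamy and Madhow, 2015; Tremblay et al., 2016). Tremblay et al. use $O(\log k)$ random signals together with subsampling, and choose the filter order experimentally. Macgregor (2023), building on Makarychev et al. (2019), proves that $O(\epsilon^{-2}\log k)$ signals give error $O(\epsilon)$ on well-clustered graphs whose clusters have conductance $O(\epsilon/\log(n/\epsilon))$.

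The work closest to ours is Pydi and Dukkipati (2017). In the notation of Section 2, they bound the number of vertices misclustered by the filtering algorithm by
$$o\Big(P\Big(\frac{(\log n)^2}{n\bar\lambda^4\tau^4}+n^2e^2\Big)\Big),\tag{1}$$
where $e$ is the filter error. They require $d\gtrsim\log n$ and expected degrees $\gtrsim n/\sqrt{\log n}$. They leave open whether sparser graphs can be handled, what filter order is needed, and whether their bound is optimal. We address all three questions for the same algorithm.

### Contributions

Theorem 9 replaces (1), for general block models with expected degrees $\gtrsim\log n$, by the smaller bound
$$O_{\mathbb P}\Big(P\Big(\frac{k}{n\tau\bar\lambda^2}+ne^2\Big)\Big),$$
and extends it to every $d\ge1$. In the four-parameter example of Pydi and Dukkipati, two signals suffice throughout their range of $k$.

Our main result, Theorem 11, treats that model at a constant signal-to-noise ratio $\theta>1$. There the sample eigenspace does not converge to the population eigenspace. We prove matching upper and lower bounds on the number of signals, including the leading constant, and on the filter order. We are not aware of earlier matching bounds for this algorithm.

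The threshold for $d$ says that the rate $(\log k)/d$ must be below $\frac12\log\theta$, the capacity of a Gaussian channel with signal-to-noise ratio $\theta-1$. The link between capacity and mixtures with random centres is due to Romanov et al. (2022), who study the sample complexity of learning the centres from independent samples. Here the $n$ points are strongly dependent, since with the ideal filter they are linear functions of only $k$ Gaussian vectors, and the object of study is the $k$-means optimum. The threshold for $p$ is related to the logarithmic query lower bounds for principal component analysis of Simchowitz et al. (2018).

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $M_{i*}$ for a row of $M$. All parameters may depend on $n$. "W.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is understood in probability, and $O_{\mathbb P}$ denotes boundedness in probability. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

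For a centred isotropic Gaussian vector $g\in\mathbb R^d$, the Chernoff bound gives
$$\mathbb P\big(\|g\|^2\le x\,\mathbb E\|g\|^2\big)\le(3x)^{d/2}\qquad(x>0).\tag{2}$$

### 2.2 Stochastic Block Model

Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix of $k\ge2$ nonempty blocks, with largest size $P$ and smallest size $P_{\min}$. Let $B\in[0,1]^{k\times k}$ be symmetric and invertible, and put $\mathscr W=ZBZ^T$. The adjacency matrix $W$ is symmetric, with zero diagonal and independent entries $W_{ij}\sim\mathrm{Bernoulli}(\mathscr W_{ij})$ for $i<j$. With $D,\mathscr D$ the diagonal matrices of row sums, set
$$L=D^{-1/2}WD^{-1/2},\qquad \mathscr L=\mathscr D^{-1/2}\mathscr W\mathscr D^{-1/2},\qquad\tau=\min_i\mathscr D_{ii}/n .$$
The matrix $\mathscr L$ has rank $k$. Let $\bar\lambda$ be the least modulus of its nonzero eigenvalues.

**Assumption 1 (Sparsity and Eigengap).** For a sufficiently large absolute constant $C_0$, we have $n\tau\ge C_0\log n$ and $\bar\theta:=n\tau\bar\lambda^2\ge C_0$.

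The assumptions behind (1) imply Assumption 1.

The *four-parameter model* has $k$ blocks of size $s=n/k$. The edge probability is $q+r$ within a block and $r$ between blocks, with $q>0$.

**Assumption 2 (Critical Regime).** In the four-parameter model, $k\to\infty$, $\limsup r<1$, $nr\ge(\log n)^{70}$, and
$$\theta_n:=\frac{(sq)^2}{nr(1-r)}\longrightarrow\theta\in(1,\infty).$$

The exponent 70 is not optimized. Under Assumption 2 we write
$$\sigma=\sqrt{nr(1-r)},\quad\gamma=\frac{nr}{\sigma},\quad\zeta=\sigma^{-1/4},\quad\beta=\sqrt{\theta_n},\quad z=\beta+\frac1\beta,\quad\rho=1-\frac1\theta .$$
For large $n$ we have $\gamma\asymp\sigma$, $c(\log n)^{35}\le\sigma\le\sqrt n$, and $s\ge sq\ge\sigma$.

We borrow two results on random matrices.

**Theorem 1 (Norm Bound; Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).** *Let $M$ be a symmetric $n\times n$ matrix with independent centred entries on and above the diagonal. If $|M_{ij}|\le a$ and $\max_i\sum_j\mathbb EM_{ij}^2\le v^2$, then $\mathbb P(\|M\|\ge5v+t)\le n\exp(-t^2/Ca^2)$ for all $t\ge0$.*

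**Theorem 2 (Spectrum Universality; Brailovskaya and van Handel, 2024, Section 2.2.1).** *Let $M=M_0+\sum_lM_l$ be a sum of symmetric $n\times n$ matrices, where $M_0$ is deterministic and the $M_l$ are independent and centred with $\|M_l\|\le a$. Put*
$$v^2=\|\mathbb E(M-M_0)^2\|,\qquad v_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E\big(x^T(M-M_0)y\big)^2 .$$
*Let $M'$ be Gaussian with the same mean and covariance as $M$. With probability at least $1-n\exp(-t)$, the Hausdorff distance between the spectra of $M$ and $M'$ is at most $C(v_*t^{1/2}+a^{1/3}v^{2/3}t^{2/3}+at)$.*

### 2.3 Spectral Clustering

Order the eigenvalues of $L$ as $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. Let $X,\mathcal X\in\mathbb R^{n\times k}$ contain the $k$ leading orthonormal eigenvectors of $L$ and $\mathscr L$. Then $\Pi=\mathcal X\mathcal X^T$ is the orthogonal projector onto the vectors that are constant on blocks.

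Running $k$-means on a matrix $Y$ means choosing a minimizer $\hat C$ of $\|\hat C-Y\|_F$ among matrices with at most $k$ distinct rows. The rows $c_i$ of $\hat C$ are the centroids, and the vertices sharing a centroid form a *cell*. Let $\mathrm{err}$ be the proportion of wrongly labelled vertices under the best one-to-one matching of cells to blocks. Classical spectral clustering takes $Y=X$.

### 2.4 Graph Filtering

A filter is a real function $h$, acting through $H=h(L)$. It may depend on the graph, but not on the random signals. It has order $p$ if it is a polynomial of degree at most $p$. The ideal filter gives $H=XX^T$.

As in Tremblay et al. (2016), we track the stop band separately. A filter has *errors* $(e,b)$, for deterministic numbers $b\le e$, if w.h.p.
$$\max_{j\le k}|h(\lambda_j)-1|\le e,\qquad\max_{j>k}|h(\lambda_j)|\le b .$$

> **Algorithm 1: Spectral Clustering via Graph Filtering** (Pydi and Dukkipati, 2017)
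>
> **Input:** $L$, $k$, $d$ and a filter $h$.
> 1. Draw $R\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/d)$ entries.
> 2. Form $Y=h(L)R$. For a filter of order $p$ this takes $dp$ matrix-vector products.
> 3. Run $k$-means on $Y$.
>
> **Output:** the cells.

## 3. SBM and Spectral Clustering via Graph Filtering

Section 3.1 describes the embedding given by the ideal filter. Section 3.2 bounds the effect of an inexact filter, and Section 3.3 relates accuracy to order.

### 3.1 Compressed Spectral Embedding

Given the graph, the columns of $XX^TR$ are independent Gaussian vectors with covariance $XX^T/d$. We therefore study $XX^T$.

**Theorem 3 (Convergence of the Eigenspace).** *Under Assumption 1, w.h.p. $|\lambda_{k+1}|\le\bar\lambda/8$ and $|\lambda_k|\ge3\bar\lambda/8$. Moreover, $\|XX^T-\Pi\|_F^2=O_{\mathbb P}(k/\bar\theta)$.*

*Proof.* See Appendix A.1.

In the critical regime this error is comparable to $\|\Pi\|_F^2$, and a finer description is needed.

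**Theorem 4 (Spectrum and Geometry in the Critical Regime).** *Under Assumption 2, w.h.p.*
$$\gamma\lambda_j=z+O(\zeta)\quad(2\le j\le k),\qquad|\gamma\lambda_j|\le2+O(\zeta)\quad(j>k).\tag{3}$$
*Let $K=sXX^T$ and $U=Z/\sqrt s$. For some deterministic $\eta\to0$, the following hold w.h.p.*

1. *$\sum_i|K_{ii}-1|\le\eta^2n$.*
2. *At most $\eta^2ns$ ordered pairs $i\ne j$ are exceptional, meaning that $|K_{ij}-\rho(ZZ^T)_{ij}|>\eta$.*
3. *$\|U^TXX^TU-\rho I\|_F^2\le\eta k$.*

*Proof.* See Appendix A.2.

The values $z$ and $\rho$ are the classical outlier location and squared overlap of a spiked Wigner matrix (Benaych-Georges and Nadakuditi, 2011). The essential point is the count in Statement 2: a typical vertex has far fewer exceptional partners than there are vertices in one block.

### 3.2 Efficient Computation via Fast Graph Filtering

The $k$-means step sees the filter error only through averages over cells. Let $\mathcal Q$ be the set of orthogonal projectors onto the column span of $[Z,Z']$, where $Z'$ ranges over all $n\times k$ membership matrices.

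**Lemma 5 (Filtering Error Visible to $k$-means).** *For a filter with errors $(e,b)$,*
$$\max_{Q\in\mathcal Q}\|Q(H-XX^T)R\|_F^2=O_{\mathbb P}\Big(ke^2+nb^2\min\Big\{1,\frac{\log k}{d}\Big\}\Big).$$

*Proof.* See Appendix A.3.

### 3.3 Choice of the Filter Order

There is a polynomial $S$ of degree $O(a^{-1}\log(1/e))$ within $e\le 1/2$ of the sign function on $\{a\le|x|\le2\}$ (see Eremenko and Yuditskii, 2007). Take $a=\bar\lambda/8$. By Theorem 3, the filter
$$h(\lambda)=1+\tfrac12\big(S(\lambda-\bar\lambda/4)-S(\lambda+\bar\lambda/4)\big)$$
has errors $(e,e)$ and order $O(\bar\lambda^{-1}\log(1/e))$.

In the critical regime $\bar\lambda^{-1}\asymp\sigma$, and a much smaller order is possible. Let $T_j$ be the Chebyshev polynomial of the first kind.

**Lemma 6 (Chebyshev Filter).** *Under Assumption 2, let $2\le p=O(\log n)$. Put $h(\lambda)=a(\lambda)T_{p-1}(\gamma\lambda/2)$, where $a$ is the affine function for which $h(z/\gamma)=h(1)=1$. This filter has order $p$ and errors*
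$$b=O(\theta_n^{-p/2}),\qquad e=O(\theta_n^{-p/2}+p\zeta).$$

*Proof.* See Appendix A.4.

For the converse we allow every polynomial that is not dominated by the trivial eigenvalue, in the sense that
$$|h(1)|\le3\max_{j\ge2}|h(\lambda_j)| .\tag{4}$$
This includes all filters with $e\le1/2$.

**Lemma 7 (Leakage of Low-Order Filters).** *Under Assumption 2, let $p=O(\log s)$. W.h.p. there is a set of $n-o(n)$ vertices $i$ on which every filter of order $p$ satisfying (4) has*
$$\|H_{i*}\|^2\ge c\,\theta_n^{-p}(\log s)^{-3}\|H\|^2 .$$

*Proof.* See Appendix A.5.

## 4. Consistency of Algorithm 1

### 4.1 Deriving the Error Bound

The $k$ distinct rows of $\Pi R$ are the true centres. Let $\mathscr M$ be the set of vertices whose centroid is not strictly closer to their own true centre than to all the others.

**Lemma 8 (Matching Cells to Blocks).** *Suppose each cell is assigned a block, not necessarily injectively, and all but $t$ vertices lie in the block assigned to their cell. Then $n\cdot\mathrm{err}\le(1+P/P_{\min})t$. In particular, this holds with $t=|\mathscr M|$.*

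*Proof.* See Appendix B.1.

**Theorem 9 (Bound on the Number of Misclustered Vertices).** *Under Assumption 1, let $d\ge1$ and let the filter have errors $(e,b)$. Then*
$$\frac{|\mathscr M|}{n}=O_{\mathbb P}\big(\mathcal E^{d/(d+2)}\big),\qquad\mathcal E=\frac{Pk}{n}\,k^{2/d}\Big(\frac1{\bar\theta}+e^2+\frac nk\,b^2\min\Big\{1,\frac{\log k}{d}\Big\}\Big).$$
*In particular, for $d\ge\log n$,*
$$|\mathscr M|=O_{\mathbb P}\Big(P\Big(\frac{k}{n\tau\bar\lambda^2}+ne^2\Big)\Big).\tag{5}$$
*For a constant-factor approximation to $k$-means, the same bounds hold with the minimum replaced by 1.*

*Proof.* See Appendix B.2.

The proof also gives (5) for the slightly different set counted in (1). To compare the two bounds, note that $k\bar\lambda^2\le\|\mathscr L\|_F^2\le1/\tau$. The first term of (5) is therefore smaller than that of (1) by a factor of at least $(\log n)^2/\tau^2$. The second is smaller by a factor of $n$.

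### 4.2 Consistency in the Four-Parameter Model

For fixed $q,r>0$ we have $\bar\theta\asymp n/k^2$. Bound (1) gives consistency for $k=o(n^{1/3}/(\log n)^{2/3})$, with $d\gtrsim\log n$ and $e=O(\sqrt k/n)$. Theorem 9 covers $k=o(n^{1/3})$ with $d=2$ and $e=o(n^{-1/2})$. It also covers $k=o(\sqrt n)$ with $d\ge\log k$ and $e=o(\sqrt{k/n})$.

We now turn to the critical regime, which includes $k\sim c\sqrt n$ for every $0<c<q/\sqrt{r(1-r)}$. The next lemma converts leakage into clustering errors.

**Lemma 10 (Sufficient Condition for Misclustering).** *Consider $k\to\infty$ blocks of size $s$. Let $H\neq0$, let $\omega\to\infty$, and let $\mathscr H$ be a set of vertices, chosen independently of $R$, that satisfy $\|H_{i*}\|^2\ge\omega d\|H\|^2/s$. Under every matching, at most $|\mathscr H|/2+o(n)$ vertices of $\mathscr H$ are labelled correctly.*

*Proof.* See Appendix B.3.

**Theorem 11 (Sharp Thresholds for Dimension and Filter Order).** *Under Assumption 2, fix $\epsilon\in(0,1)$.*

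1. *Let $d\ge(2+\epsilon)\log k/\log\theta$. Then $\mathrm{err}=o(1)$ for every filter with $e\to0$ and $sb^2\log k=o(d)$. If*
$$p\to\infty\qquad\text{and}\qquad\frac{d\,\theta_n^{\,p}}{s\log k}\to\infty,$$
*the Chebyshev filter of order $\min\{p,\lceil3\log n/\log\theta\rceil\}$ meets these conditions.*
2. *Let $d\le(2-\epsilon)\log k/\log\theta$. Then $\mathrm{err}\ge\frac12-o(1)$ for every filter with $e\to0$. If also $sb^2=O(1)$, as for the ideal filter, then $\mathrm{err}=1-o(1)$.*
3. *Let $d\,\theta_n^{\,p}=o(s/(\log s)^3)$. Then $\mathrm{err}\ge\frac12-o(1)$ for every filter of order $p$ satisfying (4).*

*Proof.* See Appendix B.4.

Thus the critical number of signals, and the critical order for any sufficient $d\le s$, are
$$d^*=\frac{2\log k}{\log\theta},\qquad p^*=\frac{\log(s/d)}{\log\theta_n}+O(\log\log n).$$
In particular, $O(\log k\log s)$ matrix-vector products produce an embedding on which $k$-means is consistent, at every fixed distance above the Kesten–Stigum threshold.

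## 5. Conclusion

Theorem 9 shows that compressive spectral clustering remains consistent at logarithmic degrees, with an explicit filter order and often with a bounded number of signals. Theorem 11 identifies the limits of compression in the critical regime. The number of signals is governed by a channel capacity, and the filter order by the product $d\theta_n^p$.

Several questions remain. Theorem 11 concerns the global $k$-means optimum, as does (1), and we have not analyzed a fast rounding method near $d^*$. Its lower bounds apply to Algorithm 1 rather than to arbitrary estimators. Our filters are tuned with the model parameters and are analyzed in exact arithmetic. Finally, it would be interesting to lower the degrees in Assumption 2 to order $\log n$, and to close the $O(\log\log n)$ window for $p^*$.

## References

- A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44, 2016.
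- F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227, 2011.
- K. Böröczky and G. Wintsche. Covering the sphere by equal spherical balls. In *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*, 2003.
- C. Boutsidis, P. Kambadur, and A. Gittens. Spectral clustering via the power method – provably. *ICML*, 2015.
- T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34, 2024. arXiv:2201.05142.
- L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*, 229, 2012.
- A. Eremenko and P. Yuditskii. Uniform approximation of sgn $x$ by polynomials and entire functions. *J. Anal. Math.*, 101, 2007.
- J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43, 2015.
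- P. Macgregor. Fast and simple spectral clustering in theory and practice. *NeurIPS*, 2023.
- K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC*, 2019.
- M. S. Pydi and A. Dukkipati. On consistency of compressive spectral clustering. arXiv:1702.03522, 2017.
- D. Ramasamy and U. Madhow. Compressive spectral embedding: sidestepping the SVD. *NeurIPS*, 2015.
- K. Rohe, S. Chatterjee, and B. Yu. Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.*, 39, 2011.
- E. Romanov, T. Bendory, and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT*, 2022.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- N. Tremblay, G. Puy, R. Gribonval, and P. Vandergheynst. Compressive spectral clustering. *ICML*, 2016.
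- A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289, 2024.
- H. Zhang, X. Guo, and X. Chang. Randomized spectral clustering in large-scale stochastic block models. *J. Comput. Graph. Statist.*, 31, 2022.
- Y. Zhang and M. Tang. Perturbation analysis of randomized SVD and its applications to high-dimensional statistics. arXiv:2203.10262, 2022.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3

Write $L=S(\mathscr L+\Xi)S$, where $S=\mathscr D^{1/2}D^{-1/2}$ and $\Xi=\mathscr D^{-1/2}(W-\mathscr W)\mathscr D^{-1/2}$. By the Chernoff bound, w.h.p. $S_{ii}^2\in[1/2,2]$ for all $i$.

The entries of $\Xi$, and the row sums of their variances, are bounded by $1/(n\tau)$. Its diagonal is deterministic and its other entries are centred. Theorem 1 gives $\|\Xi\|\le C/\sqrt{n\tau}$ w.h.p. Hence $\|S\Xi S\|\le\bar\lambda/8$ when $C_0$ is large. The matrix $S\mathscr LS$ has rank $k$, and its $k$th singular value is at least $\bar\lambda/2$. Weyl's inequality gives both eigenvalue bounds.

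Next,
$$(L-\mathscr L)\mathcal X=S(\mathscr L+\Xi)(S-I)\mathcal X+S\Xi\mathcal X+(S-I)\mathscr L\mathcal X .$$
Since $\mathscr L\mathcal X$ is $\mathcal X$ times a contraction, the Frobenius norm of this matrix is at most $C(\|(S-I)\mathcal X\|_F+\|\Xi\mathcal X\|_F)$.

On the event above, $|S_{ii}-1|\le C|D_{ii}-\mathscr D_{ii}|/\mathscr D_{ii}$, and the right side has second moment at most $C/(n\tau)$. As $\sum_i\Pi_{ii}=k$, we get $\|(S-I)\mathcal X\|_F^2=O_{\mathbb P}(k/n\tau)$. Also
$$\mathbb E\|\Xi\mathcal X\|_F^2=\sum_{i,j}\Pi_{jj}\,\mathbb E\Xi_{ij}^2\le\frac{2k}{n\tau}.$$

Let $X_\perp$ contain the remaining eigenvectors of $L$. Each entry of $X_\perp^T(L-\mathscr L)\mathcal X$ equals the corresponding entry of $X_\perp^T\mathcal X$ times an eigenvalue difference of modulus at least $7\bar\lambda/8$. Therefore $\|XX^T-\Pi\|_F^2=2\|X_\perp^T\mathcal X\|_F^2=O_{\mathbb P}(k/\bar\theta)$. ∎

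### A.2 Proof of Theorem 4

Generate $W$ as $W_0+W_1$. Here $W_0$ is an Erdős–Rényi graph with edge probability $r$, and $W_1$ adds each missing within-block edge independently with probability $q/(1-r)$. Put $E=(W_0-\mathbb EW_0)/\sigma$. Its off-diagonal entries have variance $1/n$ and modulus at most $1/\sigma$, and it does not depend on $Z$.

Let $G(x)=(x-E)^{-1}$. Let $m(x)=(x-\sqrt{x^2-4})/2$ be the Stieltjes transform of the semicircle law.

**Lemma 12 (Compressed Resolvent).** *Let $x$ lie in a fixed compact subset of $(2,\infty)$. Let $V$ be deterministic with $j\le n/\sigma$ orthonormal columns. For large $n$, with probability at least $1-n^{-5}$,*
$$\|E\|\le2+C\zeta,\qquad\|V^TG(x)V-m(x)I\|\le C\zeta,\qquad\|V^TG(x)^2V+m'(x)I\|\le C\sqrt\zeta .$$

*Proof.* Let $E'$ be a GOE matrix with off-diagonal variance $1/n$, and let $G'$ be its resolvent. Each estimate below fails with probability $O(n^{-8})$.

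By eigenvalue rigidity (Erdős et al., 2012), $\|E'\|\le2+n^{-1/4}$ and $|n^{-1}\mathrm{tr}\,G'(x)-m(x)|\le n^{-1/4}$. By orthogonal invariance, $V$ may be treated as a uniformly random frame. Concentration on the sphere and a $1/4$-net of the unit sphere of $\mathbb R^j$ then give
$$\|V^TG'(x)V-m(x)I\|\le C\sqrt{(j+\log n)/n}+n^{-1/4}\le C\zeta .$$

Apply Theorem 2 to $E+uVV^T$ with $a=1/\sigma$, $v\le1$, $v_*\le2/\sqrt n$ and $t=10\log n$, for all $u$ in a grid of mesh $1/n$ in $[0,x+3]$. The diagonal of $E'$ has norm $O(\sqrt{\log n/n})$. It follows that the spectra of $E+uVV^T$ and $E'+uVV^T$ are within $C\zeta$ for all $u\in[0,x+3]$. Taking $u=0$ bounds $\|E\|$.

Let $1/u$ be an eigenvalue of $V^TG(x)V$. Then $0<u\le x+3$, and $x$ is an eigenvalue of $E+uVV^T$. So $E'+uVV^T$ has an eigenvalue $x'=x+O(\zeta)$. Hence $1/u$ is an eigenvalue of $V^TG'(x')V=m(x)I+O(\zeta)$, which proves the second bound.

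For the third, apply the second at $x$ and at $x+\sqrt\zeta$, and take a difference quotient. ∎

**Step 1: the spiked matrix.** Let $A=E+\beta UU^T$ and $T=\sqrt{\theta_n-1}\,G(z)$. We have $m(z)=1/\beta$ and $-m'(z)=1/(\theta_n-1)$. By Lemma 12, w.h.p. and in spectral norm,
$$(z-A)G(z)U=U\big(I-\beta U^TG(z)U\big)=O(\zeta),\qquad(TU)^T(TU)=I+O(\sqrt\zeta).$$
So $A$ has $k$ eigenvalues equal to $z+O(\zeta)$. By interlacing, the others lie in $[-\|E\|,\|E\|]$.

Let $\phi$ be the piecewise linear function that is 0 below $(4+z)/3$ and 1 above $(2+2z)/3$. The same two estimates give $\|\phi(A)-T\Pi T\|=O(\sqrt\zeta)$.

**Step 2: the Laplacian.** Put $\xi=\sqrt{\log n/\sigma}\le\zeta$. The matrix Bernstein inequality gives $\|W_1-sq\Pi\|=O(\sigma\xi)$ w.h.p. All degrees are $nr+O(\sigma\sqrt{\log n})$, so $S=\sqrt{nr}\,D^{-1/2}=I+O(\xi)$. Hence
$$\gamma L=\sigma^{-1}SWS=\gamma'ww^T+A+O(\xi),$$
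where $\gamma'\sim\gamma$, and $w=S\mathbf 1/\|S\mathbf 1\|$ is within $O(\xi)$ of $u=\mathbf 1/\sqrt n$.

By the Davis–Kahan theorem, the top unit eigenvector $v\propto D^{1/2}\mathbf 1$ of $L$ is within $O(1/\gamma)$ of $w$. Multiplying on both sides by $I-vv^T$ gives
$$\tilde L:=\gamma(L-vv^T)=A_0+O(\xi),\qquad A_0=(I-uu^T)A(I-uu^T).\tag{6}$$
By interlacing, the $k-1$ largest eigenvalues of $A_0$ are $z+O(\zeta)$. The others lie in $[-\|E\|,\|E\|]$, because $\Pi-uu^T$ is positive semidefinite of rank $k-1$. This proves (3).

Now $XX^T=vv^T+\phi(\tilde L)$. Davis–Kahan gives $\|\phi(\tilde L)-\phi(A_0)\|_F^2=O(k\xi^2)$. The matrix $A-A_0$ has rank at most 2 and bounded norm. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so $\|\phi(A_0)-\phi(A)\|_F=O(1)$. Altogether,
$$\|XX^T-T\Pi T\|_F^2=O(1+k\zeta)=o(k).\tag{7}$$
Since $U^TTU=\sqrt\rho\,I+o(1)$, Statement 3 follows.

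**Step 3: random labels.** The probability of each assertion is the same for every balanced $Z$, so we may draw $Z$ at random, independently of $E$. Draw independent uniform labels, with membership matrix $Z'$. Obtain $Z$ by moving surplus vertices to deficient blocks. The expected number moved is at most $k\sqrt s=o(n)$.

Let $\Psi=Z'(I-k^{-1}\mathbf 1\mathbf 1^T)$. Then $\|Z-\Psi\|_F^2=o(n)$, and $\|\Psi\|^2\le2s$ w.h.p. Together with (7), this gives
$$\|ZZ^T-\Psi\Psi^T\|_F^2=o(ns),\qquad\|K-K'\|_F^2=o(ns),\qquad\text{where }K'=T\Psi\Psi^TT.\tag{8}$$
The entries of $\Psi\Psi^T$ are $\psi_{uv}=\mathbf 1\{u,v\text{ have equal labels}\}-1/k$. For $u\ne v$, given the label of $v$, the variable $\psi_{uv}$ has mean zero and mean modulus at most $2/k$.

Apply Lemma 12 to all pairs of coordinate vectors. W.h.p. $\|T\|\le C$, and all entries of $T-\sqrt\rho\,I$ and of $T^2-I$ are uniformly $o(1)$. Condition on such an $E$. For $i\ne j$,
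$$K'_{ij}-\rho\psi_{ij}=(1-1/k)(T^2)_{ij}+\sum_{u\ne v}a_{uv}\psi_{uv},\qquad a_{uv}=T_{iu}T_{jv}-\rho\mathbf 1\{u=i,v=j\}.$$
Uniformly in $i,j$, we have $\|a\|_F\le C$ and $\max|a_{uv}|=o(1)$.

Expand the fourth moment of the sum. Its terms are indexed by multigraphs with four edges, and there are three cases.

- Terms with a vertex of degree one vanish.
- Terms whose four edges join the same pair contribute at most $Ck^{-1}\sum a_{uv}^4=o(1/k)$.
- Every other multigraph contains a forest with two edges, so its expectation has modulus at most $4/k^2$. Each index occurs in at least two factors. By repeated Cauchy–Schwarz, the absolute coefficients of each such shape sum to at most $\|a\|_F^4$.

The fourth moment is thus $o(1/k)$, and its sum over all pairs is $o(ns)$. By Markov's inequality and (8), for each fixed $\eta>0$ there are $o(ns)$ exceptional pairs. Letting $\eta\to0$ slowly gives Statement 2.

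Similarly, $K'_{ii}$ has mean $1+o(1)$ and variance $O(1/k)$. Since $K-K'$ has rank at most $2k$,
$$\sum_i|K_{ii}-K'_{ii}|\le\sqrt{2k}\,\|K-K'\|_F=o(n).$$
This gives Statement 1. ∎

### A.3 Proof of Lemma 5

Condition on a graph for which the error bounds hold. Write $H-XX^T=N_0+N$, where $N=H(I-XX^T)$. Then $\mathbb E\|N_0R\|_F^2=\|N_0\|_F^2\le ke^2$ and $\|N\|\le b$.

For $Q\in\mathcal Q$, the function $\|QNR\|_F$ is $b$-Lipschitz in $R$ and has mean at most $b\sqrt{2k}$. Since $|\mathcal Q|\le k^n$, Gaussian concentration gives
$$\mathbb E\max_Q\|QNR\|_F^2\le Cb^2\Big(k+\frac{n\log k}{d}\Big).$$
The same quantity is at most $\mathbb E\|NR\|_F^2\le nb^2$. The claim follows because $b\le e$. ∎

### A.4 Proof of Lemma 6

We have $T_j(z/2)=(\beta^j+\beta^{-j})/2$. Since $T_{p-1}$ is positive and increasing on $[1,\infty)$, we have $0<a(1)\le a(z/\gamma)$. Hence
$$a(\lambda)=\frac{1+O(1/\gamma)}{T_{p-1}(z/2)}\qquad\text{for }|\lambda|\le C/\gamma .$$
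Now use (3). For $|x|\le2+C\zeta$ we have $|T_{p-1}(x/2)|\le\exp(Cp\sqrt\zeta)=O(1)$. For $x=z+O(\zeta)$ we have $T_{p-1}(x/2)/T_{p-1}(z/2)=1+O(p\zeta)$. Finally, $h(\lambda_1)=1$. ∎

### A.5 Proof of Lemma 7

Choose an integer $\ell\asymp\log s$ with $\ell\ge p$. Put $y=\ell^{-6}$ and $w=x+\mathrm iy$, where $x\in[-2,2]$.

**Local spectral measures.** We use the standard Schur complement argument. Let $g=\mathbb E\,n^{-1}\mathrm{tr}\,G(w)$, and let $G^{(i)}$ be the resolvent with vertex $i$ removed. Then
$$1/G_{ii}=w-E_{i*}G^{(i)}E_{i*}^T=w-g-\delta_i,\qquad\mathbb E|\delta_i|^2\le C/(\sigma y)^2 .$$
Indeed, given $G^{(i)}$, the quadratic form has mean $n^{-1}\mathrm{tr}\,G^{(i)}$ and variance at most $C/(\sigma y)^2$. Interlacing gives $|\mathrm{tr}\,G-\mathrm{tr}\,G^{(i)}|\le C/y$, and bounded differences give $\mathrm{Var}(n^{-1}\mathrm{tr}\,G)\le C/(ny^2)$.

As $\mathrm{Im}(w-g)\ge y$, we obtain $\mathbb E|G_{ii}-(w-g)^{-1}|\le C/(\sigma y^3)$. The same bound holds for the modulus of $\delta=g-(w-g)^{-1}$. With $m=m(w)$,
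$$(g-m)(g-1/m)=-\delta(w-g),\qquad|g-1/m|\ge y,\qquad|w-g|\le C/y .$$
Therefore $\mathbb E|G_{ii}-m|\le C/(\sigma y^5)$.

By (6), $\tilde L-E$ is a matrix of rank at most $k+2$ plus a matrix of norm $O(\xi)$. The first changes the resolvent by at most $2(k+2)/y$ in trace norm, and the second by $O(\xi/y^2)$ in spectral norm. Hence
$$\frac1n\sum_i\int_{-2}^2\big|(w-\tilde L)^{-1}_{ii}-m(w)\big|\,dx=O_{\mathbb P}\Big(\frac1{\sigma y^5}+\frac1{sy}+\frac{\xi}{y^2}\Big)=O_{\mathbb P}(\ell^{-5}).$$
For all but $o(n)$ vertices the integral is at most $\ell^{-4}$. Fix such a vertex $i$, and let $\mu_i$ be the spectral measure of $\tilde L$ at $i$.

Let $J\subset[-2,2]$ be any interval of length $\ell^{-2}$, and let $J'$ be its middle third. Convolve $\mu_i$ and the semicircle law with the Cauchy law of scale $y$. The resulting densities are $-\pi^{-1}$ times the imaginary parts of the Stieltjes transforms, so the two masses of $J'$ differ by at most $\ell^{-4}$. The first mass is at most $\mu_i(J)+Cy\ell^2$, and the second is at least $c\ell^{-3}$. Thus $\mu_i(J)\ge c\ell^{-3}$.

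**Polynomial inequalities.** Let $f(x)=h(x/\gamma)$ and $M=\max_{[-2,2]}|f|$. Markov's inequality for polynomials gives $|f'|\le\ell^2M/2$ on $[-2,2]$. So $|f|\ge M/2$ on some interval $J$ as above. Since $v_i^2\le2/n$,
$$\|H_{i*}\|^2\ge\int f^2\,d\mu_i-f(0)^2v_i^2\ge cM^2\ell^{-3}.$$
Chebyshev's extremal inequality gives $|f(x)|\le MT_p(|x|/2)$ for $|x|\ge2$. By (3) and (4), $\|H\|\le C\theta_n^{p/2}M$. Combining the two bounds proves the lemma. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 8

At most $t/P_{\min}$ blocks are assigned to no cell. There are at most $k$ cells, so at most $t/P_{\min}$ blocks are assigned to several cells. Discarding the latter blocks loses at most $Pt/P_{\min}$ vertices and leaves a one-to-one matching. For the last claim, assign to each cell a block whose true centre is nearest to its centroid. ∎

### B.2 Proof of Theorem 9

The matrix $\Pi R$ has $k$ distinct rows, so $\|\hat C-Y\|_F\le\|\Pi R-Y\|_F$. Expanding gives
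$$\|\hat C-\Pi R\|_F^2\le2\langle Y-\Pi R,\hat C-\Pi R\rangle .$$
The columns of $\hat C-\Pi R$ lie in the range of some $Q\in\mathcal Q$. Hence $\|\hat C-\Pi R\|_F\le2\|Q(H-\Pi)R\|_F$. Theorem 3 and Lemma 5 now give
$$\|\hat C-\Pi R\|_F^2=O_{\mathbb P}(F),\qquad F=\frac k{\bar\theta}+ke^2+nb^2\min\Big\{1,\frac{\log k}d\Big\}.\tag{9}$$
For approximate $k$-means, use $\|\hat C-\Pi R\|_F\le C\|(H-\Pi)R\|_F$ instead. This gives (9) with the minimum replaced by 1.

Let $x>0$ and $t^2=xk^{-2/d}/(6P)$. The difference of two true centres is an isotropic Gaussian vector with mean square norm at least $2/P$. By (2) and a union bound, a given centre has another within distance $2t$ with probability at most $x^{d/2}$. The blocks of such centres contain at most $nx^{d/2}$ vertices in expectation.

Every other vertex of $\mathscr M$ has its centroid at distance at least $t$ from its true centre. Therefore
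$$\frac{|\mathscr M|}n=O_{\mathbb P}\Big(x^{d/2}+\frac F{nt^2}\Big)=O_{\mathbb P}\Big(x^{d/2}+\frac{\mathcal E}x\Big).$$
Take $x=\mathcal E^{2/(d+2)}$. If $d\ge\log n$, then $k^{2/d}$ and $\mathcal E^{-2/(d+2)}$ are bounded, because $\mathcal E\ge1/n$. This gives (5).

The set counted in (1) consists of the vertices whose centroid is at least $c/\sqrt P$ from their row of $\mathcal XOX^TR$, where the orthogonal matrix $O$ minimizes $\|X-\mathcal XO\|_F$. We have
$$\|\mathcal XOX^T-\Pi\|_F=\|X-\mathcal XO\|_F\le\|XX^T-\Pi\|_F .$$
By (9) and Theorem 3, that set also has size $O_{\mathbb P}(PF)$. ∎

### B.3 Proof of Lemma 10

Let $c_*$ be a centroid of least norm. A point $y$ in a cell with centroid $c\ne c_*$ satisfies $2\langle y,c-c_*\rangle\ge\|c\|^2-\|c_*\|^2\ge0$. So every cell but one lies in a half-space through the origin. The remaining cell contains at most $s=o(n)$ correctly labelled vertices.

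Condition on the graph, and let $J$ be the part of $\mathscr H$ in one block. Let $\hat H$ have rows $H_{i*}/\|H_{i*}\|$ for $i\in J$, so that $\|\hat H\|^2\le s/(\omega d)$. The rows $\hat y_i$ of $\hat Y=\hat H\sqrt d\,R$ are standard Gaussian vectors and are positive multiples of the $Y_{i*}$. Gordon's inequality gives
$$\mathbb E\|\hat Y\|\le\|\hat H\|_F+\sqrt d\,\|\hat H\|\le2\sqrt s .$$

Fix $\delta\in(0,1)$. Let $\varphi$ be 0 below $-\delta$, 1 above 0, and linear in between. For a unit vector $w$, put $F(w)=\sum_{i\in J}\varphi(\langle\hat y_i,w\rangle)$. This bounds the number of points of $J$ in the half-space with inner normal $w$.

We have $\mathbb EF(w)\le|J|/2+\delta s$. As a function of $\sqrt d\,R$, the quantity $F(w)$ is Lipschitz with constant $s/(\delta\sqrt{\omega d})$. It therefore exceeds its mean by $\delta s$ with probability at most $\exp(-\delta^4\omega d/2)$. A union bound over a $\delta^2$-net, of size at most $(3/\delta^2)^d$, fails with probability $o(1)$. Moving $w$ to the net changes $F$ by at most $\delta\sqrt s\,\|\hat Y\|$. Hence
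$$\mathbb E\Big(\sup_wF(w)-|J|/2\Big)_+\le4\delta s+o(s).$$
Sum over the blocks, apply Markov's inequality, and let $\delta\to0$. ∎

### B.4 Proof of Theorem 11

Throughout, we condition on a graph satisfying Theorem 4 and the filter's error bounds. Expectations are over $R$.

#### Statement 1

The claim about the Chebyshev filter follows from Lemma 6. For the main claim, note that $d\to\infty$. Let $x_i$ be the rows of $\hat X=\sqrt s\,XX^TR$, and write $\bar x_S$ for their mean over a set $S$.

Let $Q$ be the projector that averages over the output cells. It maximizes $\|QY\|_F$ among partitions into at most $k$ cells. Lemma 5 therefore gives
$$\|Q\hat X\|_F\ge\|\Pi\hat X\|_F-o(\sqrt n).\tag{10}$$
We show that only partitions close to the planted one satisfy (10).

**Step 1: sets inside one block.** The product $\langle x_i,x_j\rangle$ has mean $K_{ij}$ and variance at most $2K_{ii}K_{jj}/d$. For a block $a$, put
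$$\xi_a=s^{-2}\sum_{i,j\in a}|\langle x_i,x_j\rangle-\rho| .$$
Theorem 4, together with $|K_{ij}|\le(K_{ii}+K_{jj})/2$ for the exceptional pairs, gives
$$\sum_i\big|\|x_i\|^2-1\big|=o(n),\qquad\sum_a\xi_a=o(k).\tag{11}$$
The block mean $\mu_a=\bar x_a$ satisfies $|\|\mu_a\|^2-\rho|\le\xi_a$. Hence $\|\Pi\hat X\|_F^2=(\rho+o(1))n$.

For $S\subset a$, the vector $\bar x_S-\mu_a$ is a combination of the $x_i$, $i\in a$, whose coefficients sum to zero and have modulus at most $1/|S|$. Thus
$$\|\bar x_S-\mu_a\|^2\le\xi_as^2/|S|^2 .\tag{12}$$

**Step 2: separation.** We have $\mathbb E\langle\mu_a,\mu_{a'}\rangle=(U^TXX^TU)_{aa'}$. By Statement 3 of Theorem 4, we can delete $o(k)$ blocks so that all remaining entries are within $\rho/4$ of those of $\rho I$. Then $\mathbb E\|\mu_a-\mu_{a'}\|^2\ge\rho$ for distinct remaining blocks.

Put $\kappa^2=\rho\theta^{-3}/3$. By (2), $\mathbb P(\|\mu_a-\mu_{a'}\|\le\kappa)\le\theta^{-3d/2}\le k^{-3}$. So w.h.p. the remaining block means are $\kappa$-separated.

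Call a vertex $i$ *good* if the following hold:

- $|K_{ii}-1|\le\eta$ and $|\|x_i\|^2-1|\le\eta$;
- it has at most $\eta s$ exceptional partners;
- its block $a$ was not deleted, and $\xi_a\le\eta$.

If $\eta\to0$ slowly enough, all but $o(n)$ vertices are good.

**Step 3: sets spread over many blocks.** This is where the constant in $d^*$ enters. Define $\alpha=\theta^{-(1+\epsilon/4)/(1+\epsilon/2)}$. Then $1-\alpha<\rho$ and $\alpha^{d/2}\le k^{-1-\epsilon/4}$. Fix $\rho'\in(1-\alpha,\rho)$. Fix an integer $t$ so large that
$$3t\alpha^{t-1}\le\alpha^{(t+1)/(1+\epsilon/4)},\qquad 8/t\le\big(\sqrt{\rho'}-\sqrt{1-\alpha}\big)^2 .$$
Call an ordered $t$-tuple of vertices *tight* if its submatrix of $K$ is entrywise within $\eta$ of the identity, each member has $\|x_i\|^2\le1+\eta$, and its mean $\bar x$ has $\|\bar x\|^2\ge1-\alpha$. A tight tuple has scatter
$$\Sigma:=\sum_i\|x_i-\bar x\|^2\le t(\alpha+\eta).$$

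Fix a tuple that meets the condition on $K$. Compare the law of its $t\times d$ matrix of points with a second Gaussian law with independent columns. Under the second law, the column covariance has eigenvalue $t/d$ on the constant vector and $\alpha/d$ on its orthogonal complement. On the event of tightness, the ratio of the true density to the second is
$$(t\alpha^{t-1})^{d/2}\exp\Big(\frac d2\Big[\Big(\frac1\alpha-1\Big)\Sigma-(t-1)\|\bar x\|^2+o(1)\Big]\Big).$$
The bracket is at most $1-\alpha+o(1)$. So the tuple is tight with probability at most $(3t\alpha^{t-1})^{d/2}\le k^{-t-1}$. The expected number of tight tuples is at most $s^t/k$, and w.h.p. there are at most $s^t/\sqrt k$.

Fix $0<\delta\le1/(8t^2)$. Call a set $S$ of good vertices *diffuse* if $|S|\ge\delta s$ and no block contributes more than $\delta^2s$ vertices to it. We claim that w.h.p.
$$\|\bar x_S\|^2\le\rho'\qquad\text{for every diffuse set }S.\tag{13}$$

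Suppose $S$ violates this, and draw $t$ independent uniform vertices from $S$. Two of them share a block with probability at most $t^2\delta\le1/8$. Two form an exceptional pair with probability at most $t^2\eta/\delta=o(1)$. Their mean has mean square distance at most $2/t$ from $\bar x_S$, so its squared norm is below $1-\alpha$ with probability at most $1/4$. Thus $S$ contains at least $(\delta s)^t/2$ tight tuples. As $k\to\infty$, this is a contradiction.

**Step 4: decomposing the cells.** Within a cell, call the good vertices from one block a *large piece* if there are more than $\delta^2s$ of them. The other good vertices of the cell either form a diffuse set or number fewer than $\delta s$. Discard them in the second case, and discard all vertices that are not good. At most $\delta n+o(n)$ vertices are discarded.

Define $\tilde X$ by replacing $x_i$ with $\mu_a$ on a large piece from block $a$, with $\bar x_S$ on a diffuse set $S$, and with 0 on discarded vertices. By (11) and (12),
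$$\|Q(\hat X-\tilde X)\|_F\le\sqrt{\delta n}+o(\sqrt n).$$
So (10) gives $\|Q\tilde X\|_F^2\ge(\rho-3\sqrt\delta)n$.

Let $n'$ be the total size of the diffuse sets. By (13), $\|\tilde X\|_F^2\le(\rho+\eta)n-(\rho-\rho')n'$. Subtracting,
$$\|\tilde X-Q\tilde X\|_F^2+(\rho-\rho')n'\le4\sqrt\delta\,n .$$

Assign to each cell the undeleted block whose mean is nearest to that cell's row of $Q\tilde X$. A vertex in a large piece from any other block contributes at least $\kappa^2/4$ to the left side. So all but $C\sqrt\delta\,n$ vertices lie in their assigned block, with $C$ independent of $\delta$. Apply Lemma 8 and let $\delta\to0$. ∎

#### Statement 2

Rescale $Y$ by $\sqrt s$, which does not change the cells, and call its rows $y_i$. Put $\nu_i=\mathbb E\|y_i\|^2=s\|H_{i*}\|^2$ and $\Lambda=(\log k)^2$. Call $i$ *heavy* if $\nu_i>\Lambda$. Call it *light* if $\nu_i\le\Lambda$ and $|K_{ii}-1|\le\eta$. Only $o(n)$ vertices are neither.

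Since $d=o(\Lambda)$ and $\|H\|\le2$, Lemma 10 shows that at most $n/2+o(n)$ heavy vertices are labelled correctly. If $sb^2=O(1)$, there are only $o(n)$ heavy vertices, because $\nu_i\le4K_{ii}+sb^2$. It remains to prove that only $o(n)$ light vertices are labelled correctly. Passing to subsequences, we may assume that $d\to\infty$ or that $d$ is constant.

**Step 1: covariances.** Light vertices have $\nu_i\ge(1-e)^2K_{ii}\ge1-o(1)$. For light $i,j$ in a common block, set
$$\Phi_{ij}=\frac{\langle y_i,y_j\rangle-\rho}{\sqrt{\nu_i\nu_j}} .$$
With $N$ as in Appendix A.3, we have $\mathbb E\langle y_i,y_j\rangle=K_{ij}+O(e)+s(N^2)_{ij}$. Also $\sum_js^2(N^2)_{ij}^2=s^2(N^4)_{ii}\le sb^2\nu_i$. Theorem 4 then gives, summing over these pairs,
$$\sum(\mathbb E\Phi_{ij})^2=o(ns),\qquad\text{while}\qquad\mathrm{Var}\,\Phi_{ij}\le2/d.\tag{14}$$

**Step 2: a competing set of centroids.** If $d\to\infty$, put $\alpha=\theta^{-1-\epsilon/6}$, so that $\alpha<1-\rho$. If $d$ is constant, let $\alpha\in(0,1)$ be any constant. In both cases $\alpha^{-d/2}\le k^{1-\epsilon/3}$ for large $n$.

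The unit sphere of $\mathbb R^d$ can be covered by $C_\alpha d^2\alpha^{-d/2}$ caps of angular radius $\arcsin\sqrt\alpha$ (Böröczky and Wintsche, 2003). Scale the cap centres by all multiples of $1/\Lambda$ in $[0,\Lambda]$. This gives a set $\mathcal N\ni0$ whose size $k'$ satisfies $k'\Lambda^2=o(k)$, and
$$\mathrm{dist}(y,\mathcal N)^2\le\alpha\|y\|^2+\Lambda^{-2}\qquad\text{whenever }\|y\|\le\Lambda .$$

By Markov's inequality, only $o(n)$ light vertices have $\|y_i\|>\Lambda$. Let $\mathcal T$ be the set of correctly labelled light vertices with $\|y_i\|\le\Lambda$. Fix $\delta>0$ and suppose that $|\mathcal T|\ge\delta n$.

Then $\mathcal T$ meets at least $\delta k$ cells, of which at least $\delta k/2$ have size at most $2s/\delta$. Their centroids have norm at most $\|c_*\|+2\Lambda$, where $c_*$ is a centroid of least norm. Replace $k'$ of these centroids by $\mathcal N$, and send the $o(n)$ vertices of their cells to 0. Each centroid is the mean of its cell, so the cost rises by at most $k'(2s/\delta)(\|c_*\|+2\Lambda)^2$.

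Let $\mathcal T'$ be the rest of $\mathcal T$. Its vertices may now move to $\mathcal N$ whenever this lowers the cost. By optimality of the original solution,
$$\sum_{i\in\mathcal T'}\big(\|y_i-c_i\|^2-\alpha\|y_i\|^2-\Lambda^{-2}\big)_+\le o(n/\Lambda^2)\,(\|c_*\|+2\Lambda)^2 .$$
If $\|c_*\|\ge4\Lambda$, every term on the left is at least $\|c_*\|^2/4$, which is impossible. So the right side is $o(n)$. After removing $o(n)$ vertices from $\mathcal T$, we have
$$\|y_i-c_i\|^2\le\alpha\|y_i\|^2+o(1)\qquad\text{uniformly for }i\in\mathcal T.\tag{15}$$
Let $\mathcal T_a$ be the part of $\mathcal T$ in block $a$. Its vertices share one centroid. We show that they cannot be as concentrated as (15) requires.

**Step 3: the case $d\to\infty$.** Remove $o(n)$ more vertices so that $\|y_i\|^2=(1+o(1))\nu_i$ uniformly on $\mathcal T$. Let $\Phi^{(a)}$ be the part of $\Phi$ belonging to block $a$, and let $w_a=\sum_{i\in\mathcal T_a}1/\nu_i\le(1+o(1))|\mathcal T_a|$. For nonempty $\mathcal T_a$ and any $c\in\mathbb R^d$,
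$$\sum_{i\in\mathcal T_a}\frac{\|y_i-c\|^2}{\nu_i}\ge\sum_{i\in\mathcal T_a}\frac{\|y_i\|^2}{\nu_i}-\frac1{w_a}\Big\|\sum_{i\in\mathcal T_a}\frac{y_i}{\nu_i}\Big\|^2\ge(1-o(1))|\mathcal T_a|-\rho w_a-\|\Phi^{(a)}\|_F .$$
By (14) and Cauchy–Schwarz, $\sum_a\|\Phi^{(a)}\|_F=o(n)$. Summing over the blocks and using (15) gives $\alpha|\mathcal T|\ge(1-\rho)|\mathcal T|-o(n)$. This contradicts $\alpha<1-\rho$.

**Step 4: the case of constant $d$.** By (15), every pair $i,j\in\mathcal T_a$ satisfies
$$\|y_i\|^2+\|y_j\|^2\ge\alpha^{-1/2}(\nu_i+\nu_j)\qquad\text{or}\qquad\|y_i-y_j\|^2\le3\sqrt\alpha\,(\nu_i+\nu_j).$$
There are $\sum_a|\mathcal T_a|^2\ge\delta^2ns/4$ such ordered pairs.

On the other hand, by (14), all but $o(ns)$ light pairs in a common block have $\mathbb E\|y_i-y_j\|^2\ge(1-\rho-o(1))(\nu_i+\nu_j)$. By Markov's inequality and (2), each of these pairs satisfies one of the two alternatives with probability at most $C\alpha^{1/4}$. So the supposition $|\mathcal T|\ge\delta n$ has probability at most $C\alpha^{1/4}/\delta^2+o(1)$. Let $\alpha\to0$.

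In both cases $\delta$ was arbitrary, so only $o(n)$ light vertices are labelled correctly. ∎

#### Statement 3

The hypothesis implies $p=O(\log s)$. If $H=0$, there is a single cell and $\mathrm{err}=1-1/k$. Otherwise, by Lemma 7, all but $o(n)$ vertices satisfy the hypothesis of Lemma 10 with
$$\omega=\frac{cs}{d\,\theta_n^{\,p}(\log s)^3}\longrightarrow\infty .$$
Hence at most $n/2+o(n)$ vertices are labelled correctly. ∎
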